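# The Statistical Price of Separate State and Task Features in Realizable Linear Zero-Shot RL

Claude

*Autonomous unpublished manuscript*

## Abstract

TD-JEPA trains a state encoder to predict the successor features of a task encoder under greedy policies. With linear predictors, an exact solution gives a $d$-dimensional feature space that contains the optimal value function of every task. We study how much data is needed to solve the tasks when such features are given, in finite discounted MDPs with horizon $H=1/(1-\gamma)$. For one task, the worst-case cost is known to be exponential in $d$. We show that for a space of tasks, the exponent depends only on the *gap* $g$, the number of feature directions that are not themselves tasks.

When $g=0$, the features are Bellman complete. When $g\ge1$, the best offline dataset for state features needs $H^{(g-1)/2}$ distinct states in the worst case, up to a factor $d\,2^{O(g)}$. The lower bound holds even if both TD-JEPA equations are satisfied exactly. With state-action features, any given task can be solved online with $(9H)^{2g}$ times polynomially many transitions. The upper bounds follow from a topological lemma that turns value errors along task directions into a change of task. They need no symmetry of the dynamics. For $g\ge1$ they are statistical guarantees, with no bound on running time.

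## 1 Introduction

Zero-shot reinforcement learning (RL) aims to solve a whole family of tasks from one reward-free dataset. The usual approach spans a space of rewards with a task encoder and learns the successor features of the corresponding optimal policies (Barreto et al., 2017; Touati and Ollivier, 2021). TD-JEPA (Bagatella et al., 2025) adds a state encoder from which those successor features are predicted. It trains both encoders by off-policy temporal-difference (TD) learning, and the two may be shared or separate.

The gradient analysis of Bagatella et al. treats fixed policies, mostly with symmetric kernels and data at every state. It leaves open when TD errors on *limited* data determine the values of *greedy* policies. Existing theory gives reason for doubt. With linear predictors, TD-JEPA asks its features to represent optimal values, a property called realizability. For a single reward, realizability permits lower bounds exponential in the dimension, both offline (Zanette, 2021) and online (Weisz et al., 2021; Wang et al., 2021). Polynomial guarantees usually assume more, such as Bellman completeness (Zanette et al., 2020).

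This paper shows that realizing many tasks at once removes most of this difficulty. Let $\Psi$ be the space of task rewards, and let $\Phi\supseteq\Psi$ be a known $d$-dimensional space containing the optimal value function of every task. The relevant parameter is the gap $g=\dim\Phi-\dim\Psi$. For finite discounted MDPs, we prove the following.

**1)** If $g=0$, as for a shared encoder, realizability is *equivalent* to Bellman completeness. Approximate realizability gives approximate completeness with no loss in dimension or horizon (Th. 1).

**2)** A coverage coefficient $\kappa$ can be computed from the features and the dataset. If $\kappa>\gamma$ and the data span the task features, small TD error on the data implies accurate values everywhere. This also holds for nonlinear classes. The threshold $\gamma$ is sharp for every choice of linear state features whose task space strictly contains the constants (Th. 2).

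**3)** For $g\ge1$, a dataset with $d\,2^{O(g)}H^{(g-1)/2}$ support points, chosen without knowing the dynamics, suffices for all tasks at once. For state features and $g\ge2$, $(H/2)^{(g-1)/2}$ points can be necessary (Th. 3).

**4)** With state-action features, an online learner solves any given task with $(9H)^{2g}$ times polynomially many transitions (Th. 4).

Bellman completeness and single-task realizability are thus the two ends of one scale, and every constant gap is statistically tractable. We take the encoders as given and assume realizability at all states. We do not analyze how the encoders are trained.

## 2 Preliminaries

We consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, kernel $P$, discount $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. Rewards and values are functions on a set $\mathcal X$, and we cover two settings:

$$
\begin{aligned}
&\text{state:} && \mathcal X=\mathcal S, && (\mathcal Tf)(s)=\max_a \mathbb E_{s'\sim P(\cdot|s,a)}f(s'),\\
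&\text{state-action:} && \mathcal X=\mathcal S\times\mathcal A, && (\mathcal Tf)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}f(s',a').
\end{aligned}
$$

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_D$ for the maximum over a nonempty set $D\subseteq\mathcal X$. For a seminorm $p$, let $\operatorname{dist}_p(e,\Psi)=\inf_{u\in\Psi}p(e-u)$. We use $\operatorname{dist}$ and $\operatorname{dist}_D$ when $p$ is $\|\cdot\|$ and $\|\cdot\|_D$. The letter $C$ denotes absolute constants.

The operator $\mathcal T$ is nonexpansive in $\|\cdot\|$. Put $\mathcal Bf=f-\gamma\mathcal Tf$. The optimal value function $W_r$ of a reward $r$ is the unique solution of $\mathcal BW_r=r$, and

$$
\tfrac12\|r-r'\|\le\|W_r-W_{r'}\|\le H\|r-r'\|. \tag{1}
$$

The expected TD error of $f$ on task $r$ is $\mathcal Bf-r$. For any other reward $r'$, it decomposes as

$$
\mathcal Bf-r=(r'-r)+(f-W_{r'})-\gamma(\mathcal Tf-\mathcal TW_{r'}). \tag{2}
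$$

**Linear TD-JEPA.** In the state setting of Bagatella et al. (2025), the encoders are matrices $\phi\in\mathbb R^{\mathcal S\times d_\phi}$ and $\psi\in\mathbb R^{\mathcal S\times d_\psi}$. Each $z\in\mathbb R^{d_\psi}$ has a reward $\psi z$, a policy $\pi_z$ and two predictor matrices. We call these an *exact solution* if, for every $z$,

$$
\phi T_{\phi,z}=P^{\pi_z}(\psi+\gamma\phi T_{\phi,z}),\qquad
\psi T_{\psi,z}=P^{\pi_z}(\phi+\gamma\psi T_{\psi,z}), \tag{3}
$$

and $\pi_z$ maximizes the expected next value of $f_z=(\psi+\gamma\phi T_{\phi,z})z$. The first equation then gives $f_z=\psi z+\gamma\mathcal Tf_z$. Hence $W_{\psi z}=f_z$ lies in the joint span of the two encoders.

**Task realizability.** A pair of subspaces $\Psi\subseteq\Phi\subseteq\mathbb R^{\mathcal X}$ is *task-realizable* if $W_r\in\Phi$ for all $r\in\Psi$. Its dimension is $d=\dim\Phi\ge1$ and its gap is $g=d-\dim\Psi$. An exact solution of Eq. 3 gives such a pair, with $\Psi=\operatorname{span}\psi$ and $\Phi=\operatorname{span}(\phi,\psi)$. A shared encoder has $g=0$. The space $\Phi$ is *Bellman complete* if $\mathcal T\Phi\subseteq\Phi$.

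## 3 Absorbing Errors into the Task

We first state the lemma behind all our upper bounds, and then describe the learning procedures.

### 3.1 The absorption lemma

Bootstrapping is dangerous because an error that is small on the data can be large at next states. The usual analysis compares a candidate $f$ with the value of the intended task. We compare it with the value of another task, chosen so that no task direction can reduce the remaining error.

**Lemma 1.** *Let $\Psi$ be a subspace, $r$ a reward and $L$ a norm on $\mathbb R^{\mathcal X}$. Suppose that, for some $\beta<1$,*

$$
\operatorname{dist}_L(W_{r_1}-W_{r_2},\Psi)\le\beta\,L(W_{r_1}-W_{r_2})\qquad\text{for all } r_1,r_2\in r+\Psi. \tag{4}
$$

*Then for every $f\in\mathbb R^{\mathcal X}$ there is $r'\in r+\Psi$ with*

$$
L(f-W_{r'})=\operatorname{dist}_L(f-W_{r'},\Psi).
$$

*For the maximum norm, Eq. 4 holds with $\beta=\gamma$ in every MDP.*

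It therefore suffices to control bootstrapping in the $g$-dimensional quotient $\Phi/\Psi$. Errors along $\Psi$ appear as the reward difference $r'-r$. They are extrapolated once and do not compound.

### 3.2 Learning procedures

**Offline.** Suppose we have next-state samples at each point of $D\subseteq\mathcal X$. In the state setting, we sample every action. Let $\widehat{\mathcal T}$ be the empirical operator. For a task with $\|r\|\le1$, we minimize the TD error on the data:

$$
\hat f_r\in\arg\min_{f\in\Phi,\ \|f\|\le H}\ \|f-r-\gamma\widehat{\mathcal T}f\|_D. \tag{5}
$$

**Online.** In the state-action setting, the learner may restart from a state $s_0$ and choose actions. A *sampler* $\mu$ is a procedure that starts at $s_0$ and outputs a pair $x\in\mathcal X$. Its *batch* consists of $m$ independent draws of $x$, each with its next state $s'$. We write $\mathbb E_\mu$ and $\widehat{\mathbb E}_\mu$ for expectations and batch averages. Two kinds of samplers are used:

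- For $f\in\Phi$, the sampler $\mu_f$ follows the greedy policy $\pi_f$ and stops with probability $1-\gamma$ at each step.
- For $v\in\Phi$, the sampler $\mu^v$ runs $\mu$ and outputs $(s',a_v(s'))$, where $a_v(s)$ is the first maximizer of $|v(s,\cdot)|$.

Given a list $\mathcal M$ of samplers and $\lambda>0$, define two norms on $\Phi$:

$$
\widehat N(h)=\max\Big\{\lambda\|h\|,\ \max_{\mu\in\mathcal M}\widehat{\mathbb E}_\mu|h(x)|\Big\},\qquad
\widehat L(h)=\max\Big\{\widehat N(h),\ \max_{\mu\in\mathcal M,\,v\in\Phi}\widehat{\mathbb E}_\mu|h(s',a_v(s'))|\Big\}.
$$

The first measures $h$ on the data, and the second also looks one step ahead. Alg. 1 collects data until the two nearly agree modulo $\Psi$, and then tries an optimistic policy. It uses $\operatorname{td}_f=f(x)-r(x)-\gamma\max_af(s',a)$ and the convention $\operatorname{sgn}0=1$.

> **Algorithm 1: online learning with frozen features**
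>
> **Inputs:** $\Phi,\Psi$, reward $r$, accuracy $\varepsilon$, batch size $m$.
>
> Set $\lambda=\varepsilon/(72dH^3)$, $\alpha=1/(4H)$, $\eta=\alpha\lambda/8$ and $\mathcal M=\emptyset$. Every sampler added to $\mathcal M$ receives a fresh batch. Repeat:
>
> 1. **Extension.** If some $e\in\Phi$ has $\operatorname{dist}_{\widehat L}(e,\Psi)>(1+\alpha)\operatorname{dist}_{\widehat N}(e,\Psi)$, choose at most $d+1$ of the individual seminorms defining $\widehat L$ whose maximum $p$ has $\operatorname{dist}_p(e,\Psi)=\operatorname{dist}_{\widehat L}(e,\Psi)$. Add $\mu^v$ to $\mathcal M$ for each chosen pair $(\mu,v)$.
> 2. **Optimism.** Otherwise, maximize $\max_af(s_0,a)$ over $f\in\Phi$ with $\|f\|\le H$ and $|\widehat{\mathbb E}_\mu[\operatorname{sgn}(v(x))\operatorname{td}_f]|\le\eta$ for all $\mu\in\mathcal M$, $v\in\Phi$. Add $\mu_f$ to $\mathcal M$. If $\widehat{\mathbb E}_{\mu_f}[\operatorname{td}_f]\le\varepsilon/H-\eta$, return $\pi_f$.

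## 4 Theoretical Analysis

Statements hold in both settings unless we specify one. Proofs are in App. B.

### 4.1 What does a shared encoder provide?

**Theorem 1.** *Let $\Phi$ be a subspace and $\xi\in[0,1)$. Suppose $\operatorname{dist}(W_r,\Phi)\le\xi\|W_r\|$ for all $r\in\Phi$.*

1. *Every $f\in\Phi$ satisfies $\operatorname{dist}(\gamma\mathcal Tf,\Phi)\le\frac{2\xi}{1-\xi}\|f\|$. In particular, a pair with gap zero is task-realizable if and only if $\Phi$ is Bellman complete.*
2. *Let $\Pi$ be a linear projection onto $\Phi$, and suppose $b:=2(1+\|\Pi\|)\xi/(1-\xi)<1-\gamma$. For $r,f_0\in\Phi$, the iterates $f_{k+1}=\Pi(r+\gamma\mathcal Tf_k)$ satisfy*

$$
\|f_k-W_r\|\le(\gamma+b)^k\|f_0-W_r\|+\frac{b\,\|W_r\|}{1-\gamma-b}.
$$

The hypothesis concerns only optimal values, yet the conclusion covers the backup of every function in $\Phi$. Least squares on any dataset with full-rank features is a projection $\Pi$. So, with an exact shared encoder and expected targets, fitted off-policy TD with greedy improvement converges from every initialization.

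### 4.2 Which datasets suffice?

For any class $\mathcal F\subseteq\mathbb R^{\mathcal X}$, let $\kappa\in[0,1]$ be the largest and $\Lambda\in[1,\infty]$ the smallest constant such that

$$
\operatorname{dist}_D(f-f',\Psi)\ge\kappa\operatorname{dist}(f-f',\Psi)\quad(f,f'\in\mathcal F),\qquad
\|u\|\le\Lambda\|u\|_D\quad(u\in\Psi).
$$

Here $\Lambda=\infty$ means that a nonzero task reward vanishes on $D$. Neither constant depends on the dynamics.

**Theorem 2.**

1. *Suppose $\operatorname{dist}(W_r,\mathcal F)\le\xi\|W_r\|$ for all $r\in\Psi$. If $\kappa>\gamma+2\xi$ and $\Lambda<\infty$, then for all $r\in\Psi$ and $f\in\mathcal F$,*

$$
\|f-W_r\|\le\frac{4H\Lambda}{\kappa-\gamma-2\xi}\Big(\|\mathcal Bf-r\|_D+2\xi\|f\|\Big).
$$

2. *In the state setting, let $\mathcal F=\Phi\supseteq\Psi$ be any subspaces such that $\Psi$ strictly contains the constants. If $\kappa<\gamma$ or $\Lambda=\infty$, there are two MDPs with the same transitions on $D$, both making $(\Phi,\Psi)$ task-realizable, whose optimal values differ for some $r\in\Psi$.*

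In the setting of Statement 2 and under exact realizability, this characterizes the sufficient datasets, apart from the boundary case $\kappa=\gamma$. Task directions only have to be visible in the data. The remaining directions must be seen at more than a fraction $\gamma$ of their full size.

### 4.3 How much data does an extra state feature cost?

**Theorem 3.**

1. *For every $\Psi\subseteq\Phi$ there is a set $D$, depending only on $(\Phi,\Psi,\gamma)$, with*

$$
|D|\le d\quad\text{if } g=0,\qquad |D|\le d\,C^gH^{(g-1)/2}\quad\text{if } g\ge1,
$$

*that has the following property. Let $\varepsilon,\delta\in(0,1)$ and take any MDP in which the pair is task-realizable. Draw $Cd^2H^6\varepsilon^{-2}\big(d+\log(|D||\mathcal A|/\delta)\big)$ next states per sampled state-action pair. With probability at least $1-\delta$, Eq. 5 gives $\|\hat f_r-W_r\|\le\varepsilon$ for all $r\in\Psi$ with $\|r\|\le1$.*

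2. *For every $g\ge2$ and $d\ge g+2$, there are state-setting encoders of dimension $d$ and gap $g$ with the following property. For every $D$ with $|D|<(H/2)^{(g-1)/2}$, there are two three-action MDPs that agree on $D$, in each of which the encoders belong to an exact solution of Eq. 3. For some task with $\|r\|=1$, their optimal values are at distance $\gamma/2$. Moreover, at some state every action is at least $\gamma^2/2$ suboptimal in one of the two MDPs.*

In the worst case, each state feature outside the task space, after the first, multiplies the required coverage by order $\sqrt H$. Features that are also tasks cost only polynomially. The second TD-JEPA loss does not remove this cost, since the hard instances satisfy both equations.

A smaller gap is a stronger demand on the encoder, so this does not imply that sharing is always preferable. It quantifies what the extra flexibility of a separate state encoder can cost in data.

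### 4.4 Do frozen features allow efficient online learning?

An online learner cannot sample a prescribed set $D$, whose points may be hard or impossible to reach. The gap still controls the exponent.

**Theorem 4.** *In the state-action setting, let $\Psi\subseteq\Phi$ and a reward $r$ with $\|r\|\le1$ be known. Suppose $W_{r'}\in\Phi$ for all $r'\in r+\Psi$. For $\varepsilon,\delta\in(0,1)$, Alg. 1, with the batch size and budget of App. B.5, returns a policy that is $\varepsilon$-optimal at $s_0$ with probability at least $1-\delta$. Its expected number of transitions is at most*

$$
(9H)^{2g}\cdot\operatorname{poly}\big(d,H,1/\varepsilon,\log|\mathcal A|,\log(1/\delta)\big).
$$

For $r\in\Psi$, the assumption is task realizability. For $\Psi=\{0\}$, it is ordinary linear realizability of the optimal action-value function, with $g=d$. No coverage, reachability or action-gap assumption is needed.

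## 5 Conclusion

For features that realize a linear space of tasks, the exponential cost of RL without completeness is confined to the directions that are not tasks. This gives completeness for shared encoders, the worst-case horizon exponent for offline coverage, and polynomial online sample complexity for every constant gap.

Three questions remain open. We do not know whether Eq. 5 or Alg. 1 can be implemented in polynomial time when $g\ge1$. We give no matching online lower bound. Finally, our realizability assumptions are uniform over states and tasks, whereas practical training controls an average loss.

# Appendix

## A Extended Related Work

**Latent-predictive and zero-shot representations.** Tang et al. (2023), Le Lan et al. (2023) and Bagatella et al. (2025) study encoder dynamics for fixed policies. Zheng et al. (2026) identify the feedback between representations and greedy policies as an obstacle to convergence. For one fixed policy, the link between linear self-prediction and completeness is known (Parr et al., 2008; Chang et al., 2022). For finite horizons with stage-dependent rewards, the exact case of Th. 1 is immediate by placing the reward at a single stage. Stationary rewards do not allow this, and Lemma 1 takes its place.

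**Offline RL under realizability.** The closest work is Zanette (2021), who proves a lower bound with exponent $(d-1)/2$ for one reward and the best data distribution. Our hard instance borrows his idea of hiding information in an unsampled spherical cap. What is new is the replacement of $d$ by $g$, the matching upper bound, and hardness under both equations of Eq. 3.

Amortila et al. (2020) show that full-rank features alone are insufficient. Perdomo et al. (2022) and Amortila et al. (2026) give conditions for evaluating one policy that depend on the dynamics. Xie and Jiang (2021) handle general classes under a strong coverage assumption on the transitions. Without the quotient, $\kappa>\gamma$ is a bound on extrapolation in the spirit of Zanette et al. (2019).

**Online RL with linear features.** Polynomial guarantees are known under completeness (Zanette et al., 2020; Mhammedi et al., 2026). They are also known when the values of all policies are linear for one reward (Weisz et al., 2023). We instead assume linear optimal values for many rewards. Optimistic elimination and its volumetric analysis come from Jiang et al. (2017). Our additions are the extension step and its analysis in the quotient.

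## B Proofs

### B.1 Proof of Lemma 1

We use homotopy invariance of the Brouwer degree and Borsuk's theorem (Deimling, 1985, Ch. 1). The latter says that a continuous odd map from a centered ball of $\mathbb R^k$ to $\mathbb R^k$, with no zero on the boundary, has odd degree. Our homotopy adapts the standard proof of invariance of domain.

The case $\Psi=\{0\}$ is trivial. For $t\in(0,1]$, let $L_t=(L^2+t\|\cdot\|_2^2)^{1/2}$. For small $t$, Eq. 4 holds for $L_t$ with $\beta'=(1+\beta)/2$. Since $L_t^2$ is strictly convex, the nearest-point map $\Pi_t$ onto $\Psi$ is single-valued, continuous and odd. Moreover, $\Pi_te=0$ exactly when $L_t(e)=\operatorname{dist}_{L_t}(e,\Psi)$.

Put $b=f-W_r$. For $s\in[0,1]$, define $h_s:\Psi\to\Psi$ by

$$
h_s(u)=\Pi_t\big(\Delta-(1-s)b\big),\qquad \Delta=W_{r+u}-W_{r-su}.
$$

This is jointly continuous in $(s,u)$ by Eq. 1. If $h_s(u)=0$, then

$$
L_t(\Delta)-L_t(b)\le\operatorname{dist}_{L_t}\big(\Delta-(1-s)b,\Psi\big)\le\beta'L_t(\Delta)+L_t(b).
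$$

Thus $L(\Delta)\le2L_1(b)/(1-\beta')$. Eq. 1 gives $\|\Delta\|\ge\|u\|/2$, so all zeros lie inside one centered open ball, independent of $s$ and $t$.

The map $h_1$ is odd and so has odd degree on this ball. Therefore $h_0(u)=\Pi_t(W_{r+u}-f)$ has a zero $u_t$. Let $u$ be a limit point of $u_t$ as $t\to0$. Then $r'=r+u$ has the required property.

For the last claim, $W_{r_1}-W_{r_2}-(r_1-r_2)=\gamma(\mathcal TW_{r_1}-\mathcal TW_{r_2})$, and $\mathcal T$ is nonexpansive. $\square$

### B.2 Proof of Theorem 1

**Statement 1.** Fix $f\in\Phi$. Lemma 1 with $\Psi=\Phi$ gives $r'\in\Phi$ such that $e=f-W_{r'}$ satisfies

$$
\|e\|=\operatorname{dist}(e,\Phi)=\operatorname{dist}(W_{r'},\Phi)\le\xi(\|f\|+\|e\|).
$$

Hence $\|e\|\le\xi\|f\|/(1-\xi)$. Since $\gamma\mathcal TW_{r'}=W_{r'}-r'$,

$$
\operatorname{dist}(\gamma\mathcal Tf,\Phi)\le\gamma\|e\|+\operatorname{dist}(W_{r'},\Phi)\le2\|e\|.
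$$

Taking $\xi=0$ gives completeness. Conversely, under completeness, value iteration for $r\in\Phi$ started at zero stays in $\Phi$. Its limit $W_r$ is then in $\Phi$.

**Statement 2.** For any $y$ we have $\|\Pi y-y\|\le(1+\|\Pi\|)\operatorname{dist}(y,\Phi)$. Statement 1 therefore gives

$$
\|f_{k+1}-W_r\|\le\gamma\|f_k-W_r\|+b\|f_k\|\le(\gamma+b)\|f_k-W_r\|+b\|W_r\|.
$$

Unrolling the recursion proves the claim. $\square$

### B.3 Proof of Theorem 2

**Statement 1.** We may assume $\mathcal F$ is closed, since taking the closure preserves $\kappa$. Let $\zeta=\|\mathcal Bf-r\|_D$. Lemma 1 gives $r'\in\Psi$ such that $e=f-W_{r'}$ has $\|e\|=\operatorname{dist}(e,\Psi)$. By Eq. 2,

$$
\operatorname{dist}_D(e,\Psi)\le\zeta+\gamma\|e\|,\qquad \|r'-r\|_D\le\zeta+2\|e\|.
$$

Choose $f'\in\mathcal F$ with $\|f'-W_{r'}\|\le\Delta:=\xi(\|f\|+\|e\|)$. Then

$$
\kappa(\|e\|-\Delta)\le\kappa\operatorname{dist}(f-f',\Psi)\le\operatorname{dist}_D(f-f',\Psi)\le\zeta+\gamma\|e\|+\Delta.
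$$

Rearranging gives $\|e\|\le E:=(\zeta+2\xi\|f\|)/(\kappa-\gamma-2\xi)$. Also $\zeta\le E$, so $\|r'-r\|\le3\Lambda E$. By Eq. 1, $\|f-W_r\|\le E+3H\Lambda E\le4H\Lambda E$.

**Statement 2.** For a measure $p$, write $p(h)$ for the integral of $h$. We first find a nonconstant $e\in\Phi$, a number $b$ and full-support distributions $(p_s)_{s\in\mathcal S}$ such that

$$
p_s(r)=\bar p(r)\text{ is independent of } s\text{ for } r\in\Psi,\qquad p_s(e)=e(s)/\gamma+b\ \text{ for } s\in D. \tag{6}
$$

If $\Lambda=\infty$, take a nonzero $e\in\Psi$ vanishing on $D$. Let every $p_s$ be uniform and put $b=p_s(e)$.

If $\kappa<\gamma$, choose $e\in\Phi$ with $\operatorname{dist}_D(e,\Psi)<\gamma\rho$, where $\rho=\operatorname{dist}(e,\Psi)>0$. After subtracting an element of $\Psi$, we have $\|e\|_D<\gamma\rho$. By duality, some signed measure of $\ell_1$ norm one annihilates $\Psi$ and integrates $e$ to $\rho$. It annihilates constants, so it equals $(q_+-q_-)/2$ for two distributions $q_\pm$. These agree on $\Psi$ and satisfy $q_+(e)-q_-(e)=2\rho$.

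Mix both distributions with the same small weight of the uniform distribution, keeping $q_+(e)-q_-(e)>2\|e\|_D/\gamma$. Let $b=(q_+(e)+q_-(e))/2$. For $s\in D$, a convex combination $p_s$ of $q_\pm$ satisfies Eq. 6. For $s\notin D$, take $p_s=q_+$.

Now let $\omega$ be the difference of the point masses at two states that $\Psi$ separates. Define two kernels, the same for all actions:

$$
P^0(\cdot|s)=p_s,\qquad P^1(\cdot|s)=p_s+t_s\omega,\qquad t_s=\frac{c\,\big(e(s)/\gamma+b-p_s(e)\big)}{1+c\,\omega(e)}.
$$

For small $c>0$ both are stochastic. They agree on $D$ by Eq. 6.

Fix $r\in\Psi$. Under $P^0$, the value is $W^0_r=r+\gamma H\bar p(r)\in\Phi$. Put $v=r+c\,\omega(r)e$. Since $\omega(v)=\omega(r)(1+c\,\omega(e))$, at every state

$$
(P^1v)(s)=\bar p(r)+c\,\omega(r)\big(e(s)/\gamma+b\big).
$$

Thus $v-\gamma P^1v$ equals $r$ plus a constant, and $W_r^1$ equals $v$ plus a constant. In particular $W_r^1\in\Phi$. Whenever $\omega(r)\ne0$, the difference $W^1_r-W^0_r$ is nonconstant, hence nonzero. $\square$

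### B.4 Proof of Theorem 3

**Statement 1.** Fix a basis of $\Psi$ and choose $\dim\Psi$ points whose feature vectors have the largest absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every task feature vector is a combination of these with coefficients in $[-1,1]$. Including the points in $D$ gives $\Lambda\le d$. If $g=0$, then $\kappa=1$ and no further point is needed.

For $g\ge1$, we use the theorem of Naszódi, Nazarov and Ryabogin (2020). If $K\subset\mathbb R^g$ is a convex body with centroid zero and $t\in(0,1/2)$, there is a polytope $Q$ with at most $C^gt^{-(g-1)/2}$ vertices such that $(1-t)K\subseteq Q\subseteq K$.

Take $t=1/(2H)$, and let $K$ consist of the functionals on $\Phi$ that have norm at most one and vanish on $\Psi$. This body is symmetric, and $\operatorname{dist}(e,\Psi)=\max_{\ell\in K}\ell(e)$. The dual unit ball of $\Phi$ is the convex hull of the signed point evaluations. By Carathéodory's theorem, each vertex $\ell$ of $Q$ is a convex combination of at most $d+1$ of them. Add all the corresponding points to $D$.

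For $e\in\Phi$ and $u\in\Psi$, every vertex now satisfies $\ell(e)=\ell(e-u)\le\|e-u\|_D$. Hence $\kappa\ge1-t$, so $\kappa-\gamma\ge1/(2H)$. The set $D$ has the stated size.

Suppose we draw $m$ samples per pair. At each pair, the estimation error of the next-state mean is Lipschitz in $f$, but in the state-action setting it is not linear in $f$. We therefore use a covering bound. The ball $\{f\in\Phi:\|f\|\le H\}$ has covering numbers at most $(3H/t')^d$ at every scale $t'\le H$. Maximizing over actions does not increase them. Dudley's entropy bound, McDiarmid's inequality and a union bound over pairs give, with probability at least $1-\delta$,

$$
\sup_{f\in\Phi,\ \|f\|\le H}\|\widehat{\mathcal T}f-\mathcal Tf\|_D\le\zeta_0:=CH\sqrt{\frac{d+\log(|D||\mathcal A|/\delta)}{m}}.
$$

For every task with $\|r\|\le1$, the function $W_r$ is feasible in Eq. 5 and has empirical error at most $\zeta_0$. Hence $\|\mathcal B\hat f_r-r\|_D\le2\zeta_0$. Th. 2 gives $\|\hat f_r-W_r\|\le16dH^2\zeta_0$, which is at most $\varepsilon$ for the stated sample size.

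**Statement 2.** Choose a maximal family of pairs $\pm\theta$ of unit vectors in $\mathbb R^g$ such that $|\theta^\top\theta'|\le\gamma$ for different pairs. Let $\Theta$ be their union. By maximality, $\Theta$ spans $\mathbb R^g$, and the double caps $\{y:|\theta^\top y|>\gamma\}$ cover the sphere.

Let $\cos\varphi=\gamma$. The substitution $\sin t=\sin\varphi\sin u$, for which $\cos t\ge\cos u$, gives

$$
\int_0^\varphi\sin^{g-2}t\,dt\le\sin^{g-1}\varphi\int_0^{\pi/2}\sin^{g-2}u\,du.
$$

Each double cap thus has normalized measure at most $(1-\gamma^2)^{(g-1)/2}$. Since $1-\gamma^2\le2/H$, there are at least $(H/2)^{(g-1)/2}$ pairs.

The states are $(y,\sigma)\in(\Theta\cup\{0\})\times\{-1,1\}$, with encoders $\phi=(1,y)$ and $\psi=(1,\sigma)$. The dimension is $g+2$ and the gap is $g$. Given $D$ as in the statement, choose $\theta\in\Theta$ so that no state of $D$ has $y=\pm\theta$. Define three actions by their next state $(y',\sigma')$:

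| Action | $y'$ | $\mathbb E[\sigma']$ |
|---|---|---|
| $a_+$ | $-\theta$ | $-(\theta^\top y+\gamma)/2$ |
| $a_-$ | $\theta$ | $0$ |
| $a_0$ | $0$ | $-1$ |

In the MDP $P^+$, replace $a_-$ by a copy of $a_+$ at $y=\theta$. In $P^-$, replace $a_+$ by a copy of $a_-$ at $y=-\theta$. The two MDPs agree on $D$.

Consider the reward $r=\sigma$.

- In $P^+$, take $W^+=\sigma-\gamma\theta^\top y/2$. Its expected next values under the three tabulated actions are $-\theta^\top y/2$, $-\gamma/2$ and $-1$. The first is largest except at $y=\theta$, where $a_-$ was replaced. So $W^+$ solves the Bellman equation and always playing $a_+$ is optimal.
- In $P^-$, take $W^-=\sigma$. The three expectations are $-(\theta^\top y+\gamma)/2$, $0$ and $-1$. The second is largest except at $y=-\theta$, where $a_+$ was replaced. So $W^-$ solves the Bellman equation and always playing $a_-$ is optimal.

Thus $\|W^+-W^-\|=\gamma/2$. At $y=0$, action $a_-$ loses $\gamma^2/2$ in $P^+$, action $a_+$ loses $\gamma^2/2$ in $P^-$, and $a_0$ loses $\gamma$ in both.

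It remains to verify Eq. 3 for all rewards $z_0+z_1\sigma$. For $z_1>0$, use the constant policies above. For $z_1\le0$, always playing $a_0$ is optimal. The kernel $P^\pi$ of each such policy maps $\operatorname{span}\psi$ into $\operatorname{span}\phi$, and maps $\operatorname{span}\phi$ into the constants. Hence $M=\sum_{t\ge0}\gamma^t(P^\pi)^{t+1}$ satisfies $M\psi=\phi T_{\phi,z}$ and $M\phi=\psi T_{\psi,z}$ for some predictor matrices. Eq. 3 follows from $M=P^\pi+\gamma P^\pi M$.

For larger $d$, add $d-g-2$ isolated absorbing states. Extend the old features by zero and append the indicators of the new states to both encoders. This preserves the gap and every property above. $\square$

### B.5 Proof of Theorem 4

We measure progress with the following fact.

**Lemma 2.** *Let $p\le p'$ be norms on $\mathbb R^n$. If $p'(v)\ge Mp(v)$ for some $v\ne0$ and $M>1$, then*

$$
\operatorname{vol}\{p'\le1\}\le\big(1-(1-1/M)^n\big)\operatorname{vol}\{p\le1\}.
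$$

*Proof.* Scale $v$ so that $p(v)=1$, and let $K=\{p\le1\}$. Choose a linear $\ell$ with $|\ell|\le p'$ and $\ell(v)=p'(v)$. The set $v/M+(1-1/M)(K\cap\{\ell>0\})$ lies in $K\cap\{\ell>1\}$ and has volume $(1-1/M)^n\operatorname{vol}(K)/2$. This set and its reflection are disjoint, and both miss $\{p'\le1\}\subseteq K$. $\square$

**Budget and concentration.** Set

$$
J=\big\lceil(d+1)\,g\,(9H)^g\log(1/\lambda)+2d\log_2(1/\lambda)+1\big\rceil.
$$

The algorithm returns an arbitrary policy if it needs more than $J$ batches or if the optimistic problem is infeasible.

Let $\mathcal E$ be the event that, in every batch, the averages of

$$
|h(x)|,\qquad |h(s',a_v(s'))|,\qquad \operatorname{sgn}(v(x))\operatorname{td}_f
$$

are within $\eta$ of their expectations, for all $h,f,v\in\Phi$ with $\|h\|\le1$ and $\|f\|\le H$. These functions are bounded by $2H$. Replacing $h$ or $f$ by a point of an $\eta/8$-net, of size at most $(CH/\eta)^d$, changes them by at most $\eta/4$.

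Fix a net point. On $m$ draws, the dependence on $v$ is determined by the signs of the linear forms $v(x)$ and $v(s',a)\pm v(s',a')$. There are at most $(Cm|\mathcal A|^2)^d$ sign patterns. By symmetrization, Massart's finite-class lemma and McDiarmid's inequality, the deviation is at most

$$
CH\sqrt{\big(d\log(2m|\mathcal A|)+\log(1/\delta')\big)/m}
$$

with probability at least $1-\delta'$. Each batch is fresh, so this holds conditionally on the past. A union bound over net points and batches gives $\Pr(\mathcal E)\ge1-\delta$ for some $m=\operatorname{poly}(d,H,1/\varepsilon,\log|\mathcal A|,\log(1/\delta))$. We work on $\mathcal E$ from now on.

**Population norms.** On all of $\mathbb R^{\mathcal X}$, define

$$
\begin{aligned}
N(h)&=\max\Big\{\lambda\|h\|,\ \max_{\mu\in\mathcal M,\,v\in\Phi}\big|\mathbb E_\mu[\operatorname{sgn}(v(x))h(x)]\big|\Big\},\\
L(h)&=\max\Big\{\lambda\|h\|,\ \max_{\mu\in\mathcal M}\mathbb E_\mu|h(x)|,\ \max_{\mu\in\mathcal M}\mathbb E_\mu\max_a|h(s',a)|\Big\}.
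\end{aligned}
$$

Both norms are nondecreasing as $\mathcal M$ grows, and

$$
\lambda\|\cdot\|\le N\le L\le\|\cdot\|,\qquad N(\mathcal Tf-\mathcal Tf')\le L(f-f'). \tag{7}
$$

For $h\in\Phi$, the choice $v=h$ shows that $N$ and $L$ are the population versions of $\widehat N$ and $\widehat L$. With $\tau=\eta/\lambda=\alpha/8$, we therefore have $|\widehat N-N|\le\tau N$ and $|\widehat L-L|\le\tau L$ on $\Phi$. Primes will denote the norms after the current step.

**Extension steps.** The norm $\widehat L$ is a maximum of finitely many seminorms. Inside $e+\Psi$, their strict sublevel sets at level $\operatorname{dist}_{\widehat L}(e,\Psi)$ are convex and have empty intersection. By Helly's theorem, at most $d+1$ of them already have empty intersection. So the selection in Alg. 1 exists.

After the new samplers are added, $p\le(1+\tau)N'$ on $\Phi$. Consequently,

$$
\operatorname{dist}_{N'}(e,\Psi)\ge\frac{(1+\alpha)(1-\tau)}{1+\tau}\operatorname{dist}_N(e,\Psi)\ge(1+\alpha/2)\operatorname{dist}_N(e,\Psi).
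$$

Here $e\notin\Psi$, because the test in Alg. 1 is strict. Apply Lemma 2 on $\Phi/\Psi$ with $M=1+\alpha/2$, for which $1-1/M\ge1/(9H)$. The volume of the unit ball of $\operatorname{dist}_N(\cdot,\Psi)$ is multiplied by at most $\exp(-(9H)^{-g})$. By Eq. 7, it stays above $\lambda^g$ times its initial value. There are thus at most $g(9H)^g\log(1/\lambda)$ extension steps.

**Correctness.** The function $W_r$ is feasible in every optimism step, so $\max_af(s_0,a)\ge V^\star(s_0)$. Telescoping along $\pi_f$ gives

$$
V^\star(s_0)-V^{\pi_f}(s_0)\le\max_af(s_0,a)-V^{\pi_f}(s_0)=H\,\mathbb E_{\mu_f}[\mathcal Bf-r].
$$

If the algorithm returns $\pi_f$, the right side is at most $\varepsilon$, by the case $v=0$ of $\mathcal E$. Otherwise,

$$
\mathbb E_{\mu_f}[\mathcal Bf-r]>\varepsilon/H-2\eta\ge\varepsilon/(2H)=36d\lambda H^2. \tag{8}
$$

**Optimism steps that do not return.** Since no extension was possible, every $e\in\Phi$ satisfies

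$$
\operatorname{dist}_N(e,\Psi)\ge\frac{1-\tau}{(1+\tau)(1+\alpha)}\operatorname{dist}_L(e,\Psi)\ge\kappa_0\operatorname{dist}_L(e,\Psi),\qquad\kappa_0:=1-\frac1{2H}. \tag{9}
$$

For $r_1,r_2\in r+\Psi$, realizability puts $\Delta=W_{r_1}-W_{r_2}$ in $\Phi$. The Bellman equations and Eq. 7 give $\operatorname{dist}_N(\Delta,\Psi)\le\gamma L(\Delta)$. Together with Eq. 9, this proves Eq. 4 with $\beta=\gamma/\kappa_0<1$.

Lemma 1 now gives $u\in\Psi$ such that $e=f-W_{r+u}\in\Phi$ has $L(e)=\operatorname{dist}_L(e,\Psi)$. Feasibility of $f$ and the bound $\|\mathcal Bf-r\|\le2H$ give $N(\mathcal Bf-r)\le\max\{2\lambda H,2\eta\}=2\lambda H$. By Eq. 2, 7 and 9,

$$
\kappa_0L(e)\le N(e+u)\le2\lambda H+\gamma L(e).
$$

Since $\kappa_0-\gamma=1/(2H)$, we obtain $L(e)\le4\lambda H^2$. It follows that $N(u)\le N(e+u)+L(e)\le10\lambda H^2$.

After $\mu_f$ is added, Eq. 2 and 8 give

$$
36d\lambda H^2<\mathbb E_{\mu_f}[\mathcal Bf-r]\le N'(u)+2L'(e).
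$$

Hence $N'(u)>2dN(u)$ or $L'(e)>2dL(e)$. Since $(1-\frac1{2d})^d\ge\frac12$, Lemma 2 shows that the unit ball of $N$ or of $L$ in $\Phi$ loses at least half its volume. By Eq. 7, each ball can do so at most $d\log_2(1/\lambda)$ times.

**Total cost.** On $\mathcal E$, the algorithm returns an $\varepsilon$-optimal policy within $J$ batches. Each sampler is some $\mu_f$ extended at most $J$ times, so a draw takes at most $H+J$ transitions in expectation. The budget applies whether or not $\mathcal E$ holds. The expected total is therefore at most $Jm(H+J)$, which is the stated bound. $\square$
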